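\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\shw}{\mathsf{show}}
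\newcommand{\play}{\mathsf{play}}

\title{The Exact Price of Stagewise Sampling\\ for Exploration in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson Sampling (FGTS) achieves $\sqrt K$ regret over $K$ episodes of reinforcement learning with general value function classes, but it must draw the Q functions of all $H$ stages jointly. Practical samplers work on one stage, or a few stages, at a time. We determine exactly what this costs. Fix any family of sets of stages that may be processed together, and suppose that $B\ge2$ intervals from this family are needed to partition the horizon. Under Bellman completeness, with decoupling coefficient $D$ and log class size $\kappa$, the minimax regret is
\[
\widetilde\Theta\big(\min\big\{K,\ (DK)^{1-2^{-B}}\kappa^{2^{-B}}\big\}\big),
\]
up to logarithms and powers of $H$. The upper bound is attained by $B$ independent approximate samplers that exchange no messages. The lower bound allows unlimited computation on each permitted set of stages and any polynomial amount of communication between these computations. In particular, the optimal regret exponent is $1-2^{-H}$ for stagewise methods, and it is $3/4$ even if each computation omits only one stage. We also give explicit classes on which our stagewise algorithm runs in polynomial time, and on which no polynomial-time algorithm of any kind has a smaller exponent unless $\mathsf{NP}=\mathsf{RP}$.
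\end{abstract}

\section{Introduction}

Thompson sampling \citep{thompson1933} is attractive in reinforcement learning (RL) because it adds little to value iteration: each regression is replaced by a draw from a posterior. The draw can be made approximately, for instance by Langevin Monte Carlo, and the resulting methods scale to deep networks \citep{ishfaq2023,ishfaq2024}.

The theory for general function classes asks for more. Feel-Good Thompson Sampling (FGTS) \citep{zhang2022,dann2021} has $\sqrt K$ regret whenever the class is Bellman complete and its decoupling coefficient is small. Its posterior, however, is a joint distribution over the Q functions of all $H$ stages. Optimistic algorithms for this setting likewise solve one problem over the whole horizon \citep{jiang2017,jin2021,liu2023}. \citet{dann2021} asked whether approximate samplers could be used, and whether the stages could be drawn one after another instead of jointly.

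\citet{ishfaq2024} took up both questions. Their algorithm LSVI-ASE runs a Markov chain at each stage in a backward pass, and their analysis charges only the errors of these chains against the $\sqrt K$ bound of joint sampling. The hope behind this program is that \emph{good samplers for single stages give good exploration over the whole horizon}.

We settle how far this hope is justified. Single-stage samplers do give sublinear regret, with no dependence on the number of states or actions. They cannot give $\sqrt K$ regret, however accurate they are and however they are combined. The best exponent is $1-2^{-H}$. More generally, each time the horizon has to be cut, the distance from the optimal exponent to $1$ is halved.

\subsection{Key Contributions}

An \emph{architecture} lists the sets of stages whose function classes may be processed together. Its \emph{block number} $B$ is the least number of permitted intervals that partition the horizon.

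\begin{itemize}[leftmargin=*]
\item We propose Blockwise FGTS, which runs one approximate sampler per interval. Its regret is $\widetilde O((DK)^{1-2^{-B}}\kappa^{2^{-B}})$, and a total variation error of order $k^{-1/2}$ in episode $k$ does not affect the bound (Theorem~\ref{thm:upper}).

\item We prove a matching lower bound for every architecture with $B\ge2$ (Theorem~\ref{thm:lower}). It is unconditional, and it matches in $K$, $D$ and $\kappa$ simultaneously. The block number is therefore the only feature of an architecture that affects the minimax rate. Overlapping windows, couplings between distant stages and long runs of local Markov chains gain nothing in the worst case.

\item We show that the same exponent arises without any restriction on access. On an explicit family with tractable stagewise posteriors, the optimal exponent among all polynomial-time algorithms is exactly $1-2^{-H}$ unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:np}).
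\end{itemize}

\subsection{Additional Related Work}

Stagewise algorithms attain $\sqrt K$ regret when the eluder dimension is small and the class contains the backups of \emph{arbitrary} value functions \citep{wang2020,ishfaq2021}. This is much stronger than Bellman completeness. For the full linear class, \citet{fan2026} gives a polynomial-time algorithm under completeness and a boundedness condition. \citet{li2026} prove high-probability bounds for FGTS.

The closest lower bounds concern specific oracles. \citet{dann2018} show that the global optimization step of OLIVE is NP-hard. \citet{golowich2024} show, under a cryptographic assumption, that a regression oracle does not suffice for efficient RL in block MDPs. \citet{rohatgi2025} identify two-context regression as a minimal oracle for reward-free exploration in that model. These results concern whether polynomial complexity is possible. We allow arbitrary oracles on any prescribed sets of stages and identify the regret rate.

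Our upper bound combines the cumulative feel-good term and potential argument of \citet{zhang2022} with the confidence sets of \citet{jin2021}. Fitting to the returns of later stages is a classical idea \citep[e.g.,][]{bagnell2003}. Our lower bound rests on the multiparty set disjointness theorem of \citet{sherstov2014}, which we extend to arbitrary architectures. Reducing from unique satisfiability by simulating a learner with zero rewards follows \citet{kane2022}.

\section{Preliminary}

We study episodic Markov decision processes (MDPs) $(\cS,\cA,H,\PP,r)$ with a finite action set of arbitrary size. Initial states are drawn independently from a fixed distribution. The rewards $r_h(x,a)$ are deterministic and nonnegative, and their sum along any trajectory is at most $1$. We write $V_h^\pi,Q_h^\pi$ for the value functions of a policy $\pi$, and $V_h^*,Q_h^*$ for the optimal ones. For a function $f$ on $\cS\times\cA$, put
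\[
V_f(x)=\max_{a}f(x,a),\qquad [\cT_h^*f](x,a)=r_h(x,a)+\EE_{x'\sim\PP_h(\cdot|x,a)}V_f(x').
\]
The agent is given a class $\cQ=\cQ_1\times\dots\times\cQ_H$, with the convention $\cQ_{H+1}=\{0\}$. For $Q\in\cQ$, let $\pi_Q$ be its greedy policy under a fixed tie-breaking rule, and let $\cE_h(Q)=Q_h-\cT_h^*Q_{h+1}$ be its Bellman residual. If $(x_h^k,a_h^k,r_h^k)_{h\le H}$ is the trajectory of episode $k$, the regret is
\[
\Regret(K)=\sum_{k=1}^K\Big[V_1^*(x_1^k)-\sum_{h=1}^Hr_h^k\Big].
\]

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\Lambda=1+\ln K$. The symbol $\EE_\pi$ denotes expectation over a fresh trajectory of $\pi$, with a stage-$h$ function evaluated at $(x_h,a_h)$. Total variation distance is denoted by $TV$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide fixed polynomials in $H$, $\ln K$ and $\ln M$, where $M$ is the communication budget of Definition~\ref{def:learner}.

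\section{Algorithm Design}

Partition $[H]$ into consecutive intervals $I_i=\{s_i,\dots,e_i\}$, $i=1,\dots,B$, called \emph{blocks}. Algorithm~\ref{alg:main} gives each block its own posterior. No block evaluates a function that belongs to another block.

\begin{algorithm}[h]
\caption{Blockwise Feel-Good Thompson Sampling}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: blocks $I_1,\dots,I_B$, feel-good weights $\lambda_1,\dots,\lambda_B$, learning rate $\eta$, threshold $\beta$.
\FOR{episode $k=1,\dots,K$}
\FOR{each block $i\in[B]$, independently}
\STATE Draw $(Q_h^k)_{h\in I_i}$ from an approximation of the posterior $q_k^i$ in \eqref{eq:posterior}.
\ENDFOR
\STATE Play $\pi^k=\pi_{Q^k}$. Record the trajectory and the returns $G_h^k=\sum_{h'\ge h}r_{h'}^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Feel-Good Thompson Sampling on a Block}

Let $L_h^k(f,g)=\sum_{\tau<k}\big(f(x_h^\tau,a_h^\tau)-r_h^\tau-V_g(x_{h+1}^\tau)\big)^2$. Inside a block, we keep the functions whose temporal difference losses have always been nearly minimal:
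\[
\cC_k^i=\Big\{(Q_h)_{h\in I_i}:\ L_h^\tau(Q_h,Q_{h+1})\le\min_{f\in\cQ_h}L_h^\tau(f,Q_{h+1})+\beta\ \text{ for all } s_i\le h<e_i,\ \tau\le k\Big\}.
\]
The first stage of the block receives a feel-good term, and the last stage is fitted to the observed returns:
\begin{equation}\label{eq:posterior}
q_k^i(Q)\ \propto\ \one\{Q\in\cC_k^i\}\,\exp\bigg(\sum_{\tau<k}\Big[\lambda_iV_{Q_{s_i}}(x_{s_i}^\tau)-\eta\big(Q_{e_i}(x_{e_i}^\tau,a_{e_i}^\tau)-G_{e_i}^\tau\big)^2\Big]\bigg).
\end{equation}
If $\cC_k^i$ is empty, we let $q_k^i$ be uniform. When every block is a single stage, the constraint disappears. Then \eqref{eq:posterior} is a Gibbs distribution whose potential is a sum over the replay buffer.

There are three differences from LSVI-ASE. Every block has a feel-good term, not only the first. This term is summed over past states, so a block can adapt as earlier blocks change the states that reach it. Finally, earlier blocks receive much larger weights, with $\lambda_i=\sqrt{\lambda_{i+1}}$.

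\subsection{Approximate Samplers}

Any sampler may be used. Let $\tilde q_k^i$ be the law of the draw for block $i$, conditional on everything that happened before episode $k$. The draws for different blocks are conditionally independent. The sampling error is $\delta_k^i=TV(q_k^i,\tilde q_k^i)$.

\section{Theoretical Analysis}

We first bound the regret of Algorithm~\ref{alg:main}. We then show that the bound is optimal, both for learners with restricted access to $\cQ$ and for learners with restricted running time. All proofs are in the appendices.

\subsection{Regret Bound for General Function Classes}

\begin{assumption}[Boundedness]\label{as:bounded}
Each $\cQ_h$ consists of functions with values in $[0,1]$, and $\ln|\cQ_h|\le\kappa$.
\end{assumption}

\begin{assumption}[Completeness]\label{as:complete}
$\cT_h^*g\in\cQ_h$ for all $h\in[H]$ and $g\in\cQ_{h+1}$.
\end{assumption}

Completeness implies $Q^*\in\cQ$. An \emph{instance} is an MDP together with a class that satisfies both assumptions.

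\begin{definition}[Decoupling coefficient]\label{def:dc}
An instance has decoupling coefficient at most $D\ge1$ if, for every $h\in[H]$, every sequence $Q^1,\dots,Q^{K'}\in\cQ$ with $K'\le K$, and every $\mu\in(0,1]$,
\begin{equation}\label{eq:dc}
\sum_{k\le K'}\EE_{\pi_{Q^k}}\big[\cE_h(Q^k)\big]\ \le\ \mu\sum_{k\le K'}\sum_{\tau<k}\EE_{\pi_{Q^\tau}}\big[\cE_h(Q^k)^2\big]+\frac D{4\mu}.
\end{equation}
\end{definition}

This is the per-stage form of the coefficient of \citet{dann2021}, also used by \citet{ishfaq2024}. Their version sums \eqref{eq:dc} over $h$ and is at most $HD$.

\begin{theorem}\label{thm:upper}
Consider an instance with decoupling coefficient at most $D$. Let $\iota=2\kappa+\ln(3HK)$, and run Algorithm~\ref{alg:main} with
\[
\eta=\frac1{36},\qquad\beta=18\iota,\qquad\lambda_i=\Big(\frac{\iota}{DK}\Big)^{2^{-(B+1-i)}}.
\]
If $\sum_{k\le K}\EE\,\delta_k^i\le DK\lambda_i$ for every block $i$, then
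\[
\EE[\Regret(K)]\ \le\ 14H\,(DK)^{1-2^{-B}}\,\iota^{2^{-B}}+1.
\]
\end{theorem}

\begin{remark}
Let $\Reg_i$ be the regret incurred from block $i$ onwards. The returns seen by block $i$ are biased estimates of $Q^*_{e_i}$, and their total bias is exactly $\Reg_{i+1}$. We show that this leads to $\Reg_i\lesssim\sqrt{DK(\kappa+\Reg_{i+1})}$. Iterating over the $B$ blocks gives the exponent.
\end{remark}

\begin{remark}
Since $DK\lambda_i\ge\sqrt K$, it is enough to have $\delta_k^i\le1/(2\sqrt k)$. Completeness is used only inside blocks, so the stagewise case $B=H$ needs only $Q^*\in\cQ$.
\end{remark}

\subsection{A Matching Lower Bound for Every Architecture}

Algorithm~\ref{alg:main} makes no use of the Bellman equation between blocks. One might expect to do better by passing regression targets backward, or by letting the samplers interact for many rounds. The next definition allows all such schemes.

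\begin{definition}\label{def:learner}
An \emph{architecture} is a family $\cW$ of subsets of $[H]$ that contains all singletons and is closed under taking subsets. Its \emph{block number} $B(\cW)$ is the least number of intervals in $\cW$ that partition $[H]$.

A \emph{$(\cW,M)$-learner} keeps a record consisting of a random seed, the full history of states, actions and rewards, and a transcript of at most $M$ bits. To extend the transcript, it picks a set $S\in\cW$ as a function of the record. It then appends one bit, which is an arbitrary function of the record and of the classes $(\cQ_h)_{h\in S}$. Each action is a function of the record.
\end{definition}

Computation is free in this model, and only outputs are counted. A subroutine may sample exactly from any distribution on $\prod_{h\in S}\cQ_h$, solve a min-max problem over these classes, or compute a bonus from them. Value iteration with any stagewise sampler or bonus uses only singletons, and writes down its targets (to finite precision) and its actions. A Gibbs sampler for the joint posterior of \citet{dann2021} uses adjacent pairs. Algorithm~\ref{alg:main} writes down nothing but its actions.

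\begin{theorem}\label{thm:lower}
Let $\cW$ be an architecture with $B=B(\cW)\ge2$. Let $C\ge1$, and let $M,J,K$ be positive integers with $K\ge16HJ$. There is a family of instances with
\[
D\le320H^2C\Lambda,\qquad \ln|\cA|\le\kappa=O\big(J(H^3+H\ln(MK))\big),
\]
such that every $(\cW,M)$-learner satisfies, on some instance in the family,
\[
\EE[\Regret(K)]\ \ge\ \frac1{32}\min\Big\{\frac KH,\ (CK)^{1-2^{-B}}J^{2^{-B}}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $B=B(\cW)\ge2$ and $M\ge3HK\kappa$. Suppose that $D$, $\kappa$ and $K$ exceed a fixed polynomial in $H$ and $\ln(MK)$. Over instances with parameters $D,\kappa$ and $\ln|\cA|\le\kappa$, the minimax expected regret of $(\cW,M)$-learners is
\[
\widetilde\Theta\big(\min\big\{K,\ (DK)^{1-2^{-B}}\kappa^{2^{-B}}\big\}\big).
\]
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Stages processed together & $B$ & Regret exponent & Source\\
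\midrule
All $H$ stages & $1$ & $1/2$ & \citet{dann2021}\\
Any $H-1$ stages & $2$ & $3/4$ & this work\\
Any $m<H$ stages & $\lceil H/m\rceil$ & $1-2^{-\lceil H/m\rceil}$ & this work\\
Any $m<H$ consecutive stages & $\lceil H/m\rceil$ & $1-2^{-\lceil H/m\rceil}$ & this work\\
One stage & $H$ & $1-2^{-H}$ & this work\\
\bottomrule
\end{tabular}
\caption{The exponent of $K$ under Bellman completeness and a bounded decoupling coefficient. In the last four rows, the upper and lower bounds are both given by Corollary~\ref{cor:minimax}.}
\end{table}

\begin{remark}
In the hard instances, each class $\cQ_h$ lists the actions that make progress at stage $h$. Exactly one action is on every list, and finding it from the lists takes too much communication. Any other action makes progress only along intervals in $\cW$. Inequality \eqref{eq:dc} permits an error that one policy exposes with probability $\rho$ to be visible to other policies with probability only $\rho^2$. We can therefore square the frequency of informative episodes once per block. By the last stage, these episodes are too rare to be seen.
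\end{remark}

\begin{remark}
A very short horizon already defeats stagewise methods. Take $B=H$, $C=J=1$, $K=(2H)^{2^H}$ and $M=K^3$. The average regret is still at least $1/(64H)$ after this doubly exponential number of episodes. Yet $D$ and $\kappa$ are at most $2^H\mathrm{poly}(H)$, so joint sampling does better after $4^H\mathrm{poly}(H)$ episodes.
\end{remark}

\begin{remark}
\citet{ishfaq2024} bound the distance to the joint FGTS posterior by the sum of the stagewise sampling errors. With exact stagewise samplers, their general theorem would then give $\widetilde O(\sqrt K)$ regret on our instances with $C=J=1$. Theorem~\ref{thm:lower} shows that this conclusion does not hold. (A dummy first stage makes the initial state deterministic.) In the joint posterior, the feel-good factor reweights every stage. A backward pass fixes stages $2,\dots,H$ before consulting that factor. Our instances are not low-dimensional linear MDPs, and we make no claim about that case.
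\end{remark}

\subsection{Applications to Polynomial-Time Learning}

We now give the learner a complete description of $\cQ$ and of the transitions, and restrict only its running time.

\begin{theorem}\label{thm:np}
Fix $H\ge2$. There is an explicit family of instances, indexed by a uniquely satisfiable 3-CNF formula with $n$ literal occurrences and an integer $p\ge1$, that has $\kappa=O(n)$ and $D=O(n\Lambda)$. For learners that receive the formula, $p$ and $K$, the following hold.
\begin{enumerate}[label=(\arabic*),nosep]
\item The single-stage posteriors \eqref{eq:posterior} can be sampled to error $1/K$ in time $\mathrm{poly}(n,p,K)$. Hence Algorithm~\ref{alg:main} with $B=H$ runs in polynomial time and has expected regret $O(n\Lambda K^{1-2^{-H}})$.
\item Let $c>0$ and $\alpha<1-2^{-H}$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized learner with running time $\mathrm{poly}(n,p,K)$ has expected regret $O(n^cK^\alpha)$ on the whole family.
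\end{enumerate}
\end{theorem}

\begin{remark}
With $B=1$, Theorem~\ref{thm:upper} gives regret $O(n\Lambda\sqrt K)$ on the same family, so the gap is purely computational.
\end{remark}

\section{Conclusion}

We have characterized the minimax regret of exploration with samplers that cannot process the whole horizon at once. The rate depends on the architecture only through its block number, and independent feel-good samplers attain it. A $\sqrt K$ guarantee for a practical stagewise method must therefore use structure beyond completeness and decoupling.

Our results are stated for finite classes and leave a gap polynomial in $H$. The hard instances have large action sets. It remains open to find the exact rates under more restrictive conditions, such as a bounded number of actions.

\appendix

\section{Regret Analysis}

\subsection{Proof of Theorem~\ref{thm:upper}}

The claimed bound is $14HDK\lambda_1+1$, and the regret is at most $K$. We may therefore assume $\lambda_1\le1/2$ and $D\le K$. Put $\lambda_{B+1}=\iota/(DK)$. Then $\lambda_{i+1}=\lambda_i^2$ and $1/K\le\lambda_B\le\lambda_i\le1/2$ for all $i\le B$.

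Let $\Omega_k$ be the event that inequality \eqref{eq:conc} of Lemma~\ref{lem:conc} holds at all indices up to $k$. This event is determined before episode $k$, and $\Omega_1$ always holds. Let $\bar K$ be the last $k\le K$ for which $\Omega_k$ holds. Write $\EE_k$ for expectation conditional on everything before episode $k$. Define
\[
\Delta_i^k=\EE_{\pi^k}\big[V_{s_i}^*(x_{s_i})-V_{s_i}^{\pi^k}(x_{s_i})\big]\ge0,\qquad\Delta_{B+1}^k=0,\qquad\Reg_i=\EE\sum_{k\le\bar K}\Delta_i^k.
\]
Since $\Omega_K$ fails with probability at most $1/K$, we have $\EE[\Regret(K)]\le\Reg_1+1$.

Fix a block $i$, and abbreviate $s=s_i$, $e=e_i$, $m=|I_i|$ and $\lambda=\lambda_i$. For a block function $Q$, define two functions of a trajectory, both with values in $[-1,1]$:
\[
v_Q=V_{Q_s}(x_s)-V_s^*(x_s),\qquad d_Q=Q_e(x_e,a_e)-Q_e^*(x_e,a_e).
\]
The policy $\pi^k$ is greedy, so the residuals telescope from stage $s$ to stage $e$. Moreover, $\EE_{\pi^k}[Q_e^*-Q_e^{\pi^k}]=\Delta_{i+1}^k$. Hence
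\begin{equation}\label{eq:decomp}
\Delta_i^k=\Delta_{i+1}^k+\sum_{h=s}^{e-1}\EE_{\pi^k}[\cE_h(Q^k)]+\EE_{\pi^k}[d_{Q^k}]-\EE_{\pi^k}[v_{Q^k}].
\end{equation}
We bound the last three terms in turn.

\paragraph{Inner stages.} On $\Omega_k$, inequality \eqref{eq:conc} with $g=Q_{h+1}^*$ shows that the restriction of $Q^*$ to the block lies in $\cC_k^i$. For any $Q\in\cC_k^i$ and $s\le h<e$, completeness and \eqref{eq:conc} give
\[
\sum_{\tau<k}\EE_{\pi^\tau}[\cE_h(Q)^2]\le2(\beta+18\iota)=72\iota.
\]
Apply \eqref{eq:dc} with $\mu=\sqrt{D/(288K\iota)}\le1$ to the subsequence of episodes $k\le\bar K$ whose draw lies in $\cC_k^i$. These episodes contribute at most $9\sqrt{DK\iota}$ per stage.

The draw lies outside $\cC_k^i$ with conditional probability at most $\delta_k^i$. In that case the sum of residuals in \eqref{eq:decomp} is at most $1$, because it equals $\EE_{\pi^k}[V_{Q_s^k}-\sum_{h=s}^{e-1}r_h-Q_e^k]$. Thus
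\begin{equation}\label{eq:inner}
\EE\sum_{k\le\bar K}\sum_{h=s}^{e-1}\EE_{\pi^k}[\cE_h(Q^k)]\le9(m-1)\sqrt{DK\iota}+\sum_k\EE\,\delta_k^i.
\end{equation}

\paragraph{Last stage.} Let $\sigma_k=\sum_Qq_k^i(Q)\,\EE_k\EE_{\pi^k}[d_Q^2]$. Consider the following product measure on $\cQ$. The blocks before $i$ have their actual conditional laws. Block $i$ has the measure $\min\{q_k^i,\tilde q_k^i\}$, whose mass is $1-\delta_k^i$. The stages after $e$ are set to $Q^*$.

Under this measure the residual at stage $e$ is $d_Q$. Apply Lemma~\ref{lem:onestep} with $\nu=\eta/(2\lambda)\le K/2$. In the double sum, bound the minimum by $q_k^i$ for the residual and by $\tilde q_k^i$ for the policy. The missing mass contributes at most $\delta_k^i$ to the left side. This gives
\begin{equation}\label{eq:last}
\EE_k\EE_{\pi^k}[d_{Q^k}]\le\frac\eta{2\lambda}\sigma_k+9D\lambda+\delta_k^i.
\end{equation}

\paragraph{Feel-good term.} Evaluate $v_Q$ and $d_Q$ on trajectory $k$. Put $\xi=Q_e^*(x_e^k,a_e^k)-G_e^k\in[-1,1]$ and
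\[
\ell_k(Q)=\lambda v_Q-\eta(d_Q^2+2d_Q\xi).
\]
On $\cC_k^i$ we have $q_k^i(Q)\propto\exp(\sum_{\tau<k}\ell_\tau(Q))$. Let $\Phi_k$ be the normalizer, and let $\Phi_k^+=\sum_{Q\in\cC_k^i}\exp(\sum_{\tau\le k}\ell_\tau(Q))$. The sets $\cC_k^i$ shrink, so $\Phi_k^+\ge\Phi_{k+1}$. Also $\Phi_1\le\exp(m\kappa)$, and $\Phi_{\bar K}^+\ge1$ because $\ell_\tau(Q^*)=0$. Hence
\begin{equation}\label{eq:potential}
\sum_{k\le\bar K}\ln(\Phi_k^+/\Phi_k)\ge-m\kappa.
\end{equation}
The inequality $\exp(z)\le1+z+z^2$ for $z\le1$ gives
\[
\ln(\Phi_k^+/\Phi_k)\le\sum_Qq_k^i(Q)\big(\ell_k(Q)+\ell_k(Q)^2\big).
\]
We use three facts to bound the conditional mean of the right side.
\begin{enumerate}[label=(\roman*),nosep]
\item $\ell_k(Q)^2\le2\lambda^2+18\eta^2d_Q^2=2\lambda^2+\frac\eta2d_Q^2$.
\item Given $\pi^k$ and $(x_e^k,a_e^k)$, the mean of $\xi$ is $Q_e^*-Q_e^{\pi^k}\ge0$. So $-\EE_k[d_Q\xi]\le\EE_k\Delta_{i+1}^k$.
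\item The state $x_s^k$ is conditionally independent of the draw for block $i$, and $V_{Q_s}\in[0,1]$. So $\sum_Qq_k^i(Q)\EE_k[v_Q]\le\EE_k\EE_{\pi^k}[v_{Q^k}]+\delta_k^i$.
\end{enumerate}
On $\Omega_k$ they yield
\[
\EE_k\ln(\Phi_k^+/\Phi_k)\le\lambda\,\EE_k\EE_{\pi^k}[v_{Q^k}]+\lambda\delta_k^i+2\lambda^2-\frac\eta2\sigma_k+2\eta\,\EE_k\Delta_{i+1}^k.
\]
Summing over $k\le\bar K$ and using \eqref{eq:potential}, we obtain
\begin{equation}\label{eq:fg}
\EE\sum_{k\le\bar K}\Big(\frac\eta{2\lambda}\sigma_k-\EE_{\pi^k}[v_{Q^k}]\Big)\le\frac{m\kappa+\Reg_{i+1}/18}\lambda+2\lambda K+\sum_k\EE\,\delta_k^i.
\end{equation}

\paragraph{Recursion.} Substituting \eqref{eq:inner}, \eqref{eq:last} and \eqref{eq:fg} into \eqref{eq:decomp} gives
\[
\Reg_i\le\Big(1+\frac1{18\lambda}\Big)\Reg_{i+1}+\frac{m\kappa}\lambda+9(m-1)\sqrt{DK\iota}+11DK\lambda+\big(2+\one\{m>1\}\big)\sum_k\EE\,\delta_k^i,
\]
where the indicator appears because there are no inner stages when $m=1$. We have $\kappa\le DK\lambda^2/2$ and $\sqrt{DK\iota}=DK\lambda_B\le DK\lambda$. The terms after the first therefore sum to at most $14mDK\lambda$. Dividing by $\lambda_i$ gives
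\[
\frac{\Reg_i}{\lambda_i}\le\Big(\lambda_i+\frac1{18}\Big)\frac{\Reg_{i+1}}{\lambda_{i+1}}+14|I_i|DK\le\frac{\Reg_{i+1}}{\lambda_{i+1}}+14|I_i|DK.
\]
Since $\Reg_{B+1}=0$, we conclude that $\Reg_1\le14HDK\lambda_1$. \qed

\subsection{Useful Lemmas}

The first lemma is the standard concentration bound for the squared loss.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/K$, for all $k\le K$, $h\in[H]$, $f\in\cQ_h$ and $g\in\cQ_{h+1}$,
\begin{equation}\label{eq:conc}
L_h^k(f,g)-L_h^k(\cT_h^*g,g)\ge\frac12\sum_{\tau<k}\EE_{\pi^\tau}\big[(f-\cT_h^*g)^2\big]-18\iota.
\end{equation}
\end{lemma}
\begin{proof}
The $\tau$-th summand on the left is $Y=d^2+2d\xi$. Here $d=(f-\cT_h^*g)(x_h^\tau,a_h^\tau)$, the noise $\xi$ has mean zero given $(x_h^\tau,a_h^\tau)$, and $|d|,|\xi|\le1$. Condition on the past and on $\pi^\tau$, and put $w=\EE d^2$. Then $\EE Y=w$ and $\EE Y^2\le9w$, so $\EE\exp(-Y/18)\le\exp(-w/36)$. By Ville's inequality, \eqref{eq:conc} fails for a given $(h,f,g)$ with probability at most $\exp(-\iota)$. There are at most $H\exp(2\kappa)$ such triples.
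\end{proof}

\begin{lemma}\label{lem:onestep}
For every measure $P$ on $\cQ$ of mass at most $1$, every $h$, and every $\nu\in(0,K/2]$,
\[
\sum_QP(Q)\,\EE_{\pi_Q}[\cE_h(Q)]\le\nu\sum_{Q,Q'}P(Q)P(Q')\,\EE_{\pi_{Q'}}[\cE_h(Q)^2]+\frac D{8\nu}.
\]
\end{lemma}
\begin{proof}
If $P$ has mass $1$, apply \eqref{eq:dc} with $\mu=2\nu/K$ to $K$ independent draws from $P$. Take expectations and divide by $K$. If $P$ has mass $z\in(0,1)$, apply this case to $P/z$ and $z\nu$, and multiply by $z$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $w_k,c_k\in[0,1]$ for $k\le K'\le K$, and let $W_k=\sum_{\tau<k}w_\tau$. For every $\mu\in(0,1]$,
\[
\sum_kw_kc_k\le\mu\sum_kW_kc_k^2+\frac{2\Lambda}\mu.
\]
\end{lemma}
\begin{proof}
The terms with $W_k<1$ sum to at most $2$. For the others, $w_kc_k\le\mu W_kc_k^2+w_k/(4\mu W_k)$ and $w_k/W_k\le2\ln(W_{k+1}/W_k)$. These logarithms sum to at most $\ln K$.
\end{proof}

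\section{Lower Bound Analysis}

\subsection{The Hard Instances}\label{app:hard}

An \emph{input} is a tuple $X=(X_1,\dots,X_H)$ of subsets of $[N]$. The \emph{type} of an index $j$ is $\{h:j\in X_h\}$. Fix an architecture $\cW$. Let $b(t)$ be the least number of intervals in $\cW$ that partition $[t]$, with $b(0)=0$. The construction has three ingredients.
\begin{enumerate}[label=(\alph*),nosep]
\item An input in which one index $j^*$ has type $[H]$. The other indices are \emph{decoys}. We require that every interval contained in the type of a decoy belongs to $\cW$.
\item A distribution $\cR$ over subsets $R\subseteq[N]$ such that each $j\in[N]$ lies in $R$ with probability $1/2$. For distinct $j,j'\in\{0\}\cup[N]$, exactly one of the two must lie in $R$ with probability at least $\zeta$.
\item Numbers $C\ge1$ and $\theta\in(0,1]$ such that the rates $\rho_t=C\theta^{2^{b(t)}}$, $t=0,\dots,H$, sum to at most $1$.
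\end{enumerate}

\paragraph{Dynamics.} The action set is $[N]$. With probability $\rho_t$, an episode has \emph{start time} $t$. It is then in state $\wait(t)$ at stages $h<t$, in state $\shw(R)$ at stage $t$, and in state $\play(R)$ at stage $t+1$, where $R\sim\cR$ is fresh. In particular, an episode with $t=0$ begins in $\play(R)$. With the remaining probability, the episode begins in $\play(\emptyset)$. Actions matter only in play states: action $a$ at stage $h$ leads from $\play(Z)$ to $\play(\{a\}\cap Z\cap X_h)$.

\paragraph{Classes and rewards.} A member $f$ of $\cQ_h$ has an \emph{index} $j\in\{0\}\cup[N]$ and satisfies
\[
f(\shw(R),a)=\one\{j\in R\},\qquad f(\play(Z),a)=\one\{a=j\in Z\cap X_h\}.
\]
On each state $\wait(t)$ with $t>h$, it takes an arbitrary value in $\{0,1/2\}$ that does not depend on the action. Thus $|\cQ_h|\le2^H(N+1)$, and \emph{$\cQ_h$ depends on the input only through $X_h$}. The reward $r_H$ is the member of $\cQ_H$ with index $j^*$. All other rewards are zero.

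\begin{lemma}\label{lem:instance}
This is an instance with decoupling coefficient at most $160H^2C\Lambda/\zeta$.
\end{lemma}
\begin{proof}
\emph{Completeness.} We have $r_H\in\cQ_H$. Let $g\in\cQ_{h+1}$ have index $j$, so that $V_g(\play(Z))=\one\{j\in Z\cap X_{h+1}\}$. On show and play states, $\cT_h^*g$ therefore agrees with index $j$ if $j\in X_{h+1}$, and with index $0$ otherwise. On $\wait(h+1)$ it equals $\frac12\one\{j\ne0\}$. On the other waiting states it equals $g$. Hence $\cT_h^*g\in\cQ_h$.

\emph{Decoupling.} Every residual at stage $h$ has the form $g=f-f'$, where $f,f'\in\cQ_h$ have indices $j,j'$. Let $\chi$ be the indicator that the state is some $\play(Z)$ and $a=j^*\in Z$. On $\{\chi=1\}$, the value $|g|$ is a constant $c\in\{0,1\}$. We claim that for all policies $\pi$ and $\pi'$,
\begin{equation}\label{eq:transfer}
\big(\EE_\pi[|g|(1-\chi)]\big)^2\le C'\,\EE_{\pi'}[g^2],\qquad C'=9H^2C/\zeta.
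\end{equation}
The probabilities of waiting states do not depend on the policy. These states contribute at most $\sqrt{\EE_{\pi'}[g^2]}$ to $\EE_\pi|g|$. If $j=j'$, then $g$ vanishes on all other states.

Suppose $j\ne j'$. The show states give $\EE_{\pi'}[g^2]\ge\zeta\rho_h$, and they contribute at most $\rho_h\le\sqrt{C\rho_h}$ to $\EE_\pi|g|$. Now consider a play state with $g\neq0$ and $\chi=0$, in an episode with start time $t<h$. The action is a decoy that lies in $X_{t+1}\cap\dots\cap X_h$. By (a), $\{t+1,\dots,h\}\in\cW$. So $b(h)\le b(t)+1$, and therefore $\rho_t\le\sqrt{C\rho_h}$. Summing over $t$, the show and play states together contribute at most
\[
(H+1)\sqrt{C\rho_h}\le(H+1)\sqrt{(C/\zeta)\,\EE_{\pi'}[g^2]}.
\]
This proves \eqref{eq:transfer}.

Take a sequence with residuals $g_k$, constants $c_k$ and policies $\pi^k$. Put $S_k=\sum_{\tau<k}\EE_{\pi^\tau}[g_k^2]$, $y_k=\EE_{\pi^k}[|g_k|(1-\chi)]$ and $w_k=\EE_{\pi^k}\chi$. Then
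\[
\EE_{\pi^k}|g_k|=y_k+c_kw_k,\qquad(k-1)y_k^2\le C'S_k,\qquad c_k^2\sum_{\tau<k}w_\tau\le S_k.
\]
Apply Lemma~\ref{lem:scalar} to the pairs $(1,y_k)$ with parameter $\mu/(2C')$, and to the pairs $(w_k,c_k)$ with parameter $\mu/2$. The result is
\[
\sum_k\EE_{\pi^k}|g_k|\le\mu\sum_kS_k+\frac{4(C'+1)\Lambda}\mu.
\]
This gives \eqref{eq:dc} with $D=16(C'+1)\Lambda\le160H^2C\Lambda/\zeta$.
\end{proof}

\begin{lemma}\label{lem:discover}
Fix any $K_0$ episodes in advance. Let $E$ be the event that, in one of them, the start time is $H$ or the learner plays $j^*$. The expected regret in these episodes is at least $\frac12\rho_0K_0(1-\Pr E)-\Pr E$.
\end{lemma}
\begin{proof}
Always playing $j^*$ earns reward $1$ exactly when the episode has a start time and $j^*\in R$. No policy earns more on any outcome of $(t,R)$.

Number the chosen episodes $1,\dots,K_0$. Let $\tau$ be the first one that triggers $E$, with $\tau=\infty$ if there is none. Let $U_k$ indicate that episode $k$ has $t=0$ and $j^*\in R$. The learner earns nothing before $\tau$. Its shortfall is therefore at least $\sum_{k\le K_0}U_k\one\{k\le\tau\}-\one_E$. Each $U_k$ has mean $\rho_0/2$ and is independent of the event $\{k\le\tau\}$, which has probability at least $1-\Pr E$.
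\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}}

Call an input \emph{null} if all its types lie in $\cW$. Call it \emph{planted} if one index has type $[H]$ and all other types lie in $\cW$. A \emph{$\cW$-protocol of cost $M'$} uses public coins and writes at most $M'$ bits. For each bit, the coins and the earlier bits determine a set $S\in\cW$. The bit is a function of the coins, the earlier bits and $(X_h)_{h\in S}$. Acceptance is determined by the bits and the coins. The following lemma is proved in Appendix~\ref{app:comm}.

\begin{lemma}\label{lem:comm}
Let $[H]\notin\cW$ and $M'\ge2$. For some $N$ with $\ln N=O(H^3+H\ln M')$, there are a distribution on planted inputs and a distribution on null inputs under which the acceptance probabilities of any $\cW$-protocol of cost $M'$ differ by at most $1/10$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
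Apply Lemma~\ref{lem:comm} with $M'=M+KH^2$. Planted inputs satisfy (a). Let $\cR$ be uniform over all subsets of $[N]$, so that $\zeta=1/2$. Put $K'=\lfloor K/J\rfloor\ge16H$ and
\[
\rho_0=\min\Big\{\frac1{2H},\ C(8CK')^{-2^{-B}}\Big\},\qquad\theta=\rho_0/C.
\]
Then $\sum_t\rho_t\le(H+1)\rho_0\le1$ and $\rho_H\le1/(8K')$. Since $B\ge2$, we have $8^{-2^{-B}}\ge1/2$ and $\rho_0K'\ge4$.

Draw $J$ planted inputs independently, and build the corresponding $J$ instances. Combine them by choosing a uniformly random \emph{context} in $[J]$ at the start of each episode and displaying it in every state. The combined class consists of all functions whose restriction to each context lies in the class of that context. Completeness is preserved, and averaging \eqref{eq:dc} over contexts preserves the decoupling coefficient. By Lemma~\ref{lem:instance}, we may take $D=320H^2C\Lambda$ and $\kappa=J\ln(2^H(N+1))$.

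Fix the sequence of contexts, and fix one context $i$. Let $K_i$ be the smaller of $K'$ and the number of episodes with context $i$. Let $E$ be the event of Lemma~\ref{lem:discover} for the first $K_i$ such episodes. We bound $\Pr E$ using a protocol whose input plays the role of the input of context $i$.

The protocol uses public coins for the learner's seed, for the other $J-1$ inputs, and for all start times and sets $R$. It simulates the learner until these $K_i$ episodes are over, and reports every reward in context $i$ as zero. Each transcript bit is a valid protocol bit, because $\cQ_h$ depends only on $X_h$ and the coins. After each action $a$ in context $i$, the protocol writes the $H$ bits $\one\{a\in X_h\}$, which determine the next state. It accepts if one of these actions has type $[H]$. Its cost is at most $M'$.

This protocol never accepts a null input. It therefore accepts a random planted input with probability at most $1/10$. If none of the $K_i$ start times is $H$, the simulation agrees with the real run up to the first time $j^*$ is played in context $i$. Hence $\Pr E\le K'\rho_H+1/10\le1/4$.

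By Lemma~\ref{lem:discover}, the expected regret in these episodes is at least $\frac38\rho_0K_i-\frac14$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, so $\EE K_i\ge K'/2$. Context $i$ thus contributes at least $\frac3{16}\rho_0K'-\frac14\ge\rho_0K'/8$. All other episodes have nonnegative expected regret. Averaged over the inputs, the total is at least
\[
\frac{J\rho_0K'}8\ge\frac{\rho_0K}{16}\ge\frac1{32}\min\Big\{\frac KH,\ (CK)^{1-2^{-B}}J^{2^{-B}}\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, run Algorithm~\ref{alg:main} with exact samplers on an optimal partition. Each block can recompute its draw from the seed and the history. So only the actions are written, which takes $HK\lceil\log_2|\cA|\rceil\le M$ bits.

For the lower bound, apply Theorem~\ref{thm:lower} with $C=D/(320H^2\Lambda)$ and with the largest $J$ allowed by $\kappa$ and by $K\ge16HJ$. Either $J=\widetilde\Theta(\kappa)$, or $J\ge K/(32H)$. In the second case the lower bound is of order $K/H$.
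\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

Take a formula with $n\ge2$ literal occurrences, in which every variable occurs. Identify $[N]$ with $\{0,1\}^n$, so that an index assigns a value to each occurrence of a variable. The special index $0$ stays outside this set.

For odd $h$, let $X_h$ consist of the indices that satisfy every clause. For even $h$, let $X_h$ consist of the indices that give equal values to all occurrences of each variable. Each $X_h$ is a product set over a partition of the coordinates, with at most $7$ patterns per part. The only index in two consecutive sets is the satisfying assignment $j^*$. So (a) holds for the architecture of singletons, where $b(t)=t$.

Let $\cR$ be uniform over the $2n$ half-cubes obtained by fixing one coordinate, so that $\zeta=1/n$. Put $C=1$ and $\theta=2^{-p}$. The rates $\rho_t=\theta^{2^t}$ sum to less than $1$. Every state has an $O(n)$-bit description, and $\kappa=O(n)$. Lemma~\ref{lem:instance} gives $D=O(n\Lambda)$.

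\paragraph{Part (1).} Fix a stage $h$. Under \eqref{eq:posterior}, the values on waiting states are independent of one another and of the index, so they are easy to sample. Let $F$ be the set of indices that occur in the stage-$h$ data, either as an action or as the element of a singleton $Z$. Then $|F|\le2K$.

Let $f$ have an index $j\in[N]\setminus F$. Once $\one\{j\in X_h\}$ is given, the term of each data point in \eqref{eq:posterior} depends on at most one coordinate of $j$. The weight of $j$ is therefore $w^1(j)$ if $j\in X_h$ and $w^0(j)$ otherwise, where $w^0$ and $w^1$ are explicit products over coordinates. The total weight of the indices with a given prefix is
\[
\sum_{j\in X_h}w^1(j)+\sum_{j}w^0(j)-\sum_{j\in X_h}w^0(j),
\]
with all sums restricted to that prefix, plus one correction for each element of $F$ with that prefix. Each of the three sums factorizes. We can thus decide whether to output the index $0$, and otherwise sample $j$ bit by bit.

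All weights lie between $\exp(-O(K))$ and $\exp(O(K))$. Arithmetic with $\mathrm{poly}(n,K)$ bits therefore gives sampling error at most $1/K$. Theorem~\ref{thm:upper} now gives the regret bound.

\paragraph{Part (2).} Suppose that such a learner exists. Put $p=\lceil c'\log_2n\rceil$ and $K=2^{p2^H}/8$, where $c'$ is a large constant. Then $K=\mathrm{poly}(n)$, $K\rho_H=1/8$ and $\rho_0K\ge\frac12K^{1-2^{-H}}$.

Apply Lemma~\ref{lem:discover} to all $K$ episodes. If $\Pr E\le1/2$, the expected regret is at least $\frac18K^{1-2^{-H}}-\frac12$. For large $c'$ this contradicts the bound $O(n^cK^\alpha)$. Hence $\Pr E>1/2$.

Now simulate the learner with all rewards reported as zero. This takes polynomial time and does not require $j^*$. Unless some start time is $H$, the simulation agrees with the real run until $j^*$ is played. So it finds the satisfying assignment with probability at least $3/8$. A randomized polynomial-time algorithm that does this for every uniquely satisfiable 3-CNF formula implies $\mathsf{NP}=\mathsf{RP}$ \citep{valiant1986}. \qed

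\section{More Details on Communication Complexity}\label{app:comm}

We use the following published result on unique set disjointness.

\begin{theorem}[\citealp{sherstov2014}]\label{thm:sherstov}
Let $k\ge2$ players communicate by broadcast, using public coins. There are $k$ subsets of $[u]$, and player $i$ sees all of them except the $i$-th. The sets are promised to have at most one common element. Deciding whether they have one, with error at most $1/3$, requires $\Omega(\sqrt u/(2^kk))$ bits.
\end{theorem}

This theorem hides an index of type $T$ among indices whose types are proper subsets of $T$. Those subsets may still lie outside $\cW$, which would violate (a). We remove them recursively. Writing multiplicities in binary keeps $\ln N$ polynomial in $H$.

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
We view a multiset of types as an input by listing it in uniformly random order. Let $\mathsf A$ and $\mathsf A'$ be random multisets of the same fixed size. Write $\mathsf A\approx_\delta\mathsf A'$ if the acceptance probabilities of every $\cW$-protocol of cost $M'$ on them differ by at most $\delta$.

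This relation satisfies the triangle inequality and is preserved under mixtures. It is also preserved by adding the same independent random multiset to both sides, and by repeating every element $r$ times, which we write as $r\mathsf A$. Indeed, a protocol can perform either operation and reshuffle using public coins alone.

Put $\ell=\lceil c_1(H^2+\ln M')\rceil$, $u=2^\ell-1$ and $\varepsilon=\frac1{10}(2^{H+2}\ell)^{-H}$, where $c_1$ is a large constant. We have $H\ln\ell\le H\sqrt\ell\le\ell/\sqrt{c_1}$. So for large $c_1$, the quantity $\sqrt u/(2^HH)$ exceeds any prescribed constant multiple of $M'/\varepsilon^2$.

\paragraph{One step.} Let $T\notin\cW$. Then $|T|\ge2$, and every $S\in\cW$ omits some element of $T$. On inputs with $X_h=\emptyset$ for $h\notin T$, a $\cW$-protocol is therefore a protocol in the sense of Theorem~\ref{thm:sherstov}, with one player for each element of $T$.

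Suppose that a protocol of cost $M'$ accepted every uniquely intersecting input on $[u]$ with probability at least $\varepsilon$ higher than every disjoint input. Then $O(\varepsilon^{-2})$ repetitions would contradict Theorem~\ref{thm:sherstov}. By the minimax theorem, and since the output of a protocol can be complemented, there are random multisets $\mathsf D_1,\mathsf D_0$ of \emph{proper} subsets of $T$, of sizes $u-1$ and $u$, such that
\begin{equation}\label{eq:base}
\{T\}+\mathsf D_1\approx_\varepsilon\mathsf D_0.
\end{equation}

\paragraph{Induction.} Put $\varepsilon_t=\varepsilon(2^{H+2}\ell)^t$ and $N_t=(2^Hu)^t$. We claim that for every type $T$ with $|T|\le t$ there are random multisets $\mathsf L_1^T,\mathsf L_0^T$, of fixed sizes and with all elements in $\cW$, such that
\[
\{T\}+\mathsf L_1^T\approx_{\varepsilon_t}\mathsf L_0^T,\qquad|\mathsf L_0^T|\le N_t.
\]
If $T\in\cW$, take $\mathsf L_1^T$ empty and $\mathsf L_0^T=\{T\}$. This covers $t\le1$.

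Let $T\notin\cW$, and assume the claim for $t-1$. For each $U\subsetneq T$ and each $0\le i<\ell$, take independent copies $\mathsf L_1^{U,i},\mathsf L_0^{U,i}$ of the multisets for $U$. Define the padding
\[
\mathsf P=\sum_{U,i}2^i\,\mathsf L_1^{U,i}.
\]
Let $A$ be a fixed multiset of at most $u$ proper subsets of $T$. Expand its multiplicities in binary, as $A=\sum_{U,i}z_{U,i}2^i\{U\}$ with $z_{U,i}\in\{0,1\}$, and put
\[
\mathsf L(A)=\sum_{U,i}2^i\,\mathsf L_{1-z_{U,i}}^{U,i}.
\]
All elements of $\mathsf L(A)$ lie in $\cW$. We obtain $\mathsf L(A)$ from $A+\mathsf P$ by replacing $2^i(\{U\}+\mathsf L_1^{U,i})$ with $2^i\mathsf L_0^{U,i}$ whenever $z_{U,i}=1$. There are at most $2^H\ell$ replacements. Hence $A+\mathsf P\approx_{\delta}\mathsf L(A)$ with $\delta=2^H\ell\varepsilon_{t-1}$.

Draw $\mathsf D_0,\mathsf D_1$ independently of the copies. Together with \eqref{eq:base}, we get
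\[
\{T\}+\mathsf L(\mathsf D_1)\ \approx_\delta\ \{T\}+\mathsf D_1+\mathsf P\ \approx_\varepsilon\ \mathsf D_0+\mathsf P\ \approx_\delta\ \mathsf L(\mathsf D_0).
\]
The total error is $\varepsilon+2\delta\le\varepsilon_t$. The size is fixed and equals $u+|\mathsf P|\le u+2^Hu(N_{t-1}-1)\le N_t$. This proves the claim.

Finally, take $T=[H]$. Then $\{T\}+\mathsf L_1^T$ is planted and $\mathsf L_0^T$ is null. The error is $\varepsilon_H=1/10$, and $\ln N\le H(H+\ell)=O(H^3+H\ln M')$.
\end{proof}

\end{document}
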